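# Efficiency bounds for causal peer effects using instrumental variables: the cost of unmeasured confounding in large groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Instrumental variables protect estimates of peer effects against unmeasured confounding, but an instrument of strength $\delta$ inflates the variance of a Wald estimator by a factor of order $\delta^{-2}$. We determine how much of this inflation is unavoidable in the dyadic model of Luo et al. (2025) and in its extension to groups of size $m$. We assume bounded nondegenerate outcomes, overlap, and instrument strengths of order $\delta$ at every level of the confounder. We derive the semiparametric efficiency bound and compare it, given covariates, with the variance available when the confounding bias is known. Without unmeasured common effect modifiers, the ratio for each direct or spillover effect has exact order $1+1/(m\delta^2)$. If that condition also holds given the other members' instruments, the ratio tends to one if and only if $m\delta^2\to\infty$, and the convergence is exponential. Large groups can thus remove the relative cost of confounding, whatever the dimension of the confounder. For the effect of treating everyone in exchangeable groups, the cost can instead grow exponentially, and we find its exponent.

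## 1 Introduction

The treatments of household members, classmates and colleagues can affect one another's outcomes. Potential outcomes indexed by the treatments of a whole group describe such interference (Hudgens and Halloran, 2008). Their means are hard to learn, because members select one another and share unrecorded surroundings (Manski, 1993; Shalizi and Thomas, 2011).

Two lines of research bear on how precisely these means can be estimated. The first assumes that all confounders are measured. Hahn (1998) obtained the efficiency bound for a single treatment, and Park and Kang (2022) developed the theory under partial interference.

The second uses instrumental variables (IVs). Kang and Imbens (2016), Blackwell (2017) and Vazquez-Bare (2023) studied effects among compliers. Building on Wang and Tchetgen Tchetgen (2018), Luo et al. (2025) identified population direct and spillover effects in dyads by four conditional Wald ratios, and gave a triply robust estimator for each. Their revised version treats each ratio separately in an unrestricted observed-data model. It notes that restrictions linking the instruments or the ratios may change the bound.

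That overidentification can improve efficiency is well understood (Chen and Santos, 2018; Chen and Xie, 2025). Our question is how large the improvement can be. We derive the bound in the causal model itself, for any group size $m$, and then determine its order under boundedness, overlap and comparable instrument strengths $\delta$. Under the assumptions of Luo et al., imposed on every member, the covariate-conditional variance of the Wald estimator can be reduced by a factor of order $\min(m,\delta^{-2})$, and by no more. Under a conditional version of their effect-modifier assumption, the entire relative cost of confounding disappears exactly when $m\delta^2\to\infty$.

These comparisons let the number of groups tend to infinity for each $m$. They concern relative cost: any particular treatment configuration is rare in a large group, with or without confounding. They also differ from results in which the confounding bias itself vanishes, as for some interaction coefficients (Bun and Harrison, 2019) or when many treatments reveal a confounder (Grimmer et al., 2023). Our assumptions allow a confounder that affects only the ego's treatment and outcome, whose bias does not change with $m$.

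Section 2 sets out the model, and Section 3 gives the bounds and an estimator attaining them. Section 4 contains examples, Section 5 treats the total effect, and Section 6 concludes. All proofs appear in the Supplementary Material.

## 2 Framework and notation

We observe $n$ independent copies of $O=(X,Z,D,Y)$. Here $X$ contains covariates, $Z,D\in\{0,1\}^m$ are the members' instruments and treatments, and $Y$ is the outcome of member 1, the ego. Let $Y(d)$ be a potential outcome and $U$ an unmeasured confounder with values in an arbitrary space.

An *edge* $e$ in direction $k=k(e)$ is a pair $\{e^-,e^+\}\subset\{0,1\}^m$ differing only in coordinate $k$, with $e_k^+=1$. Write $\nabla_ef=f(e^+)-f(e^-)$, and define

$$
\begin{gathered}
\pi_k(X)=\mathrm{pr}(Z_k=1\mid X),\qquad W_k=\frac{Z_k-\pi_k(X)}{\pi_k(X)\{1-\pi_k(X)\}},\\
\delta_k(X,U)=E(D_k\mid Z_k=1,X,U)-E(D_k\mid Z_k=0,X,U),\\
\delta_e(X)=E\{W_kD_k\mathbb I(D\in e)\mid X\},\qquad
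\Gamma_e(X,U)=E\{Y(e^+)-Y(e^-)\mid X,U\}.
\end{gathered}
$$

**Assumption 1 (Instrumental variables).**

(a) $Z\perp\!\!\!\perp U\mid X$.

(b) The pairs $(Z_k,D_k)$ are mutually independent given $(X,U)$.

(c) $Y=Y(D)$, and $(Z,D)\perp\!\!\!\perp Y(d)\mid(X,U)$ for every $d$.

(d) Every value of $(Z,D)$ has positive probability given $X$, and $\delta_e(X)\ne0$ for every edge.

**Assumption 2 (Effect modification).** We consider three increasingly strong conditions, each imposed on every edge $e$, with $k=k(e)$.

(a) $\mathrm{cov}\{\Gamma_e(X,U),\ \delta_k(X,U)\,\mathrm{pr}(D\in e\mid X,U)\mid X\}=0$.

(b) $\mathrm{cov}\{\Gamma_e(X,U),\ \delta_k(X,U)\,\mathrm{pr}(D\in e\mid Z_{-k}=z,X,U)\mid X\}=0$ for every $z$.

(c) $\Gamma_e(X,U)$ does not depend on $U$.

Let $\mathcal M_1\supset\mathcal M_2\supset\mathcal M_3$ be the models defined by Assumption 1 together with (a), (b) and (c), respectively. For dyads, (a) is Assumption 3 of Luo et al. Condition (b) is Assumption 5(b) of their first version, applied to both members.

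A *contrast* is a function $c$ on $\{0,1\}^m$ with $\sum_dc(d)=0$. Put

$$
\theta(d,X)=E\{Y(d)-Y(\mathbf 0)\mid X\},\qquad
\omega(X)=\sum_dc(d)\theta(d,X),\qquad \Delta=E\{\omega(X)\}.
$$

The *edge contrast* equals $1$ at $e^+$, $-1$ at $e^-$, and zero elsewhere. It gives a direct effect if $k(e)=1$ and a spillover effect otherwise.

Let $\varepsilon=Y-\theta(D,X)$. At each value of $X$, define two spaces of instruments, with $k$ and $f$ arbitrary:

$$
\mathcal H_1=\mathrm{span}\{W_kf(D_{-k})\},\qquad
\mathcal H_2=\mathrm{span}\{W_kf(Z_{-k},D_{-k})\}.
$$

**Lemma 1.** *Under Assumption 1, $E(g\mid X)=0$ for all $g\in\mathcal H_2$. For $j=1,2$, the law belongs to $\mathcal M_j$ if and only if $E(h\varepsilon\mid X)=0$ for all $h\in\mathcal H_j$.*

We impose the following conditions at the true law. They do not restrict the models.

**Assumption 3 (Regularity).** For some $K\ge2$, we have $|Y(d)|\le K$ and $\sigma^2(Z,D,X)=\mathrm{var}(Y\mid Z,D,X)\ge1/K$. Both $\pi_k(X)$ and $\mathrm{pr}(D_k=1\mid Z_k,X,U)$ lie in $[1/K,1-1/K]$. Each $|\delta_e(X)|$ is bounded away from zero.

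**Assumption 4 (Instrument strength).** For some $\delta>0$ and all $k$, $\delta\le\delta_k(X,U)\le K\delta$.

Throughout, $C$ denotes a positive constant depending only on $K$, which may change between occurrences. The symbol $\asymp$ denotes equality up to such constants.

## 3 Estimation

### 3.1 Semiparametric theory

Let $\beta(X)$ collect the $\pi_k(X)$ and the $\theta(d,X)$ with $d\neq\mathbf 0$, and write $\omega=\tilde c^{\mathrm T}\beta$. A basis $B_1$ of $\mathcal H_1$ consists of the functions $(Z_{k(e)}-\pi_{k(e)})\mathbb I(D\in e)$. A basis $B_2$ of $\mathcal H_2$ consists of the products with one factor from

$$
\{1,\ D_k,\ (Z_k-\pi_k)D_k,\ Z_k-\pi_k\}
$$

for each $k$, and at least one factor of the last kind. For model $j$, define

$$
\begin{gathered}
\rho_j(O;\beta)=\begin{pmatrix}B_2\\ B_j\varepsilon\end{pmatrix},\qquad
\Omega=E(\rho_j\rho_j^{\mathrm T}\mid X),\qquad
J=E(\partial\rho_j/\partial\beta^{\mathrm T}\mid X),\\
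u=(J^{\mathrm T}\Omega^{-1}J)^{-1}\tilde c,\qquad
\kappa=-\Omega^{-1}Ju,\qquad V_j(X)=\tilde c^{\mathrm T}u .
\end{gathered}
$$

**Theorem 1.** *Let $j\in\{1,2\}$. At a law in $\mathcal M_j$ satisfying Assumption 3, the efficient influence function for $\Delta$ in $\mathcal M_j$ is*

$$
\varphi_j=\omega(X)-\Delta+\kappa(X)^{\mathrm T}\rho_j\{O;\beta(X)\}.
$$

*The efficiency bound is $\mathrm{var}\{\omega(X)\}+E\{V_j(X)\}$. If the law belongs to $\mathcal M_3$, the bounds in $\mathcal M_3$ and $\mathcal M_2$ coincide.*

The formula has the familiar form for moment restrictions (Chamberlain, 1987). The additional step is to show that the causal assumptions contain no further local information, which we do by constructing confounders and potential outcomes along a least favorable path. The last assertion shows that even excluding all unmeasured effect modification cannot improve on $V_2$.

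To attain the bound, use cross-fitting with a fixed number of equal folds (Chernozhukov et al., 2018). With $\mathbb P_n$ denoting the sample average, set

$$
\widehat\Delta=\mathbb P_n\big[\tilde c^{\mathrm T}\widehat\beta(X)+\widehat\kappa(X)^{\mathrm T}\rho_j\{O;\widehat\beta(X)\}\big].
$$

**Proposition 1.** *Under the conditions of Theorem 1, suppose that $\widehat\beta$ and $\widehat\kappa$ are uniformly bounded and $L_2$-consistent, and that*

$$
\|\widehat\beta-\beta\|_2\big(\|\widehat\kappa-\kappa\|_2+\|\widehat\pi-\pi\|_2\big)=o_p(n^{-1/2}).
$$

*Then $\widehat\Delta-\Delta=\mathbb P_n\varphi_j+o_p(n^{-1/2})$.*

### 3.2 The cost of unmeasured confounding

Suppose an analyst were told the confounding bias $E(Y\mid Z,D=d,X)-E\{Y(d)\mid X\}$. Subtracting it and taking precision-weighted means within each treatment configuration would give the conditional variance

$$
V_0(X)=\sum_d\frac{c(d)^2}{E\{\mathbb I(D=d)\sigma^{-2}\mid X\}}.
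$$

This is our benchmark. By Jensen's inequality,

$$
V_0(X)\le\sum_d\frac{c(d)^2\,\mathrm{var}(Y\mid D=d,X)}{\mathrm{pr}(D=d\mid X)}. \tag{1}
$$

The right side is the variance of the comparison that ignores unmeasured confounding.

For an edge contrast, let $N=\mathbb I(D\in e)\{Y-D_k\omega(X)\}$. The influence function of the Wald estimator of Luo et al., written for general $m$, has variance $\mathrm{var}\{\omega(X)\}+E\{V_{\mathrm W}(X)\}$, where

$$
V_{\mathrm W}(X)=\delta_e(X)^{-2}E\big[W_k^2\{N-E(N\mid X)\}^2\mid X\big].
$$

The term $\mathrm{var}\{\omega(X)\}$ is common to this variance and the bounds, so we compare the remaining terms.

**Theorem 2.** *Under Assumptions 1, 2(a), 3 and 4, for every $m$, every edge contrast and almost every $X$,*

$$
\frac{V_{\mathrm W}}{V_0}\asymp\frac1{\delta^2},\qquad
\frac{V_1}{V_0}\asymp1+\frac1{m\delta^2}. \tag{2}
$$

*If Assumption 2(b) also holds, then*

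$$
\frac{1}{C\,(e^{Cm\delta^2}-1)}\ \le\ \frac{V_2}{V_0}-1\ \le\ \frac{C}{e^{m\delta^2/C}-1}. \tag{3}
$$

*In that case, along any sequence of laws with $K$ fixed, $V_2/V_0\to1$ if and only if $m\delta^2\to\infty$.*

The effective squared strength of the instruments is therefore $m\delta^2$, even though the estimand changes only one member's treatment. The outcome may be heteroscedastic, and the treatments may be strongly dependent through $U$. Without covariates, (1) and (3) show that the efficient IV estimator has at most $1+o(1)$ times the variance of the raw, generally biased, difference in means as $m\delta^2\to\infty$.

The reason is that a member's instrument remains valid after multiplication by any function of the other members' instruments and treatments. When $m\delta^2$ is large, sums of these products approximate $\mathbb I(D=d)$ with exponentially small relative error in $L_2$. The endogenous treatment indicator is then very close to a valid instrument. The proof removes the remaining bias exactly, at an exponentially small relative cost in variance.

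### 3.3 General contrasts

Fix $X$, and give edge $e$ the conductance $P(e)=\mathrm{pr}(D\in e\mid X)$. A *flow* for $c$ is a collection $(\phi_e)$ such that $\sum_e\phi_e\nabla_ef=\sum_dc(d)f(d)$ for all $f$. The effective resistance is

$$
R(c)=\min_{\phi}\sum_e\frac{\phi_e^2}{P(e)}
=\max_{f\ \text{nonconstant}}\frac{\{\sum_dc(d)f(d)\}^2}{\sum_eP(e)(\nabla_ef)^2}. \tag{4}
$$

The equality is the usual duality between flows and potentials (Lyons and Peres, 2016, Chapter 2), and $R^{1/2}$ is a norm on contrasts.

**Theorem 3.** *Let $j\in\{1,2\}$. At a law in $\mathcal M_j$ satisfying Assumptions 3 and 4, every contrast satisfies*

$$
\frac{R(c)}{C\delta^2}\le V_j\le C\,(m+\delta^{-2})\,R(c).
$$

Thus $V_j\asymp R(c)/\delta^2$ when $m\delta^2\le1$. Resistances also describe variances in network meta-analysis (Rücker, 2012). Here the edge comparisons come from the same groups and are correlated, and the lower bound covers all regular estimators.

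## 4 Examples

### 4.1 Dyads

Without Assumption 4, the improvement is unbounded already for $m=2$. Take no covariates and $\pi_1=\pi_2=1/2$, and let all potential outcomes equal one independent random sign. Let $U$ have two equally likely values. At the first, the two treatment probabilities are $1/4+Z_1/2$ and $\eta$. At the second, they are $1/2$ and $1/4+Z_2/2$.

The direct effect with a treated peer has $\delta_e=\eta/4$, so $V_{\mathrm W}\ge16/\eta^2$. The other three edges have first stages $(1-\eta)/4$, $1/8$ and $1/8$. A signed sum of their Wald estimators estimates the same effect, with asymptotic variance bounded as $\eta\to0$. Hence $V_{\mathrm W}/V_1\to\infty$.

### 4.2 Exact bounds in a symmetric design

Take no covariates, $\pi_k=1/2$, and

$$
\mathrm{pr}(D_k=Z_k\mid Z_k,U)=\{1+\delta_k(U)\}/2,
$$

with each $\delta_k(U)$ in a compact subset of $(0,1)$. Let $Y(d)=\theta(d)+\varepsilon$, where $\varepsilon$ is an independent random sign. The bounds then measure the cost of allowing for confounding when none is present.

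**Proposition 2.** *For a direct effect in this design, $V_j/V_0$ is the average of $\Lambda_j(T)$ over the sets $T\subset\{1,\dots,m\}$ containing $1$, with the following values.*

*(a) If each $\delta_k(U)$ is a constant $\delta_k$, then*

$$
\Lambda_1(T)=1+\Big(\sum_{k\in T}\frac{\delta_k^2}{1-\delta_k^2}\Big)^{-1},\qquad
\Lambda_2(T)=\Big\{1-\prod_{k\in T}(1-\delta_k^2)\Big\}^{-1}.
$$

*(b) If $\delta_k(U)=\delta_1(U)$ for all $k$, and $s=E\{\delta_1(U)^2\}$, then*

$$
\Lambda_1(T)=\frac{s+(1-s)/|T|}{[E\{\delta_1(U)\}]^2}.
$$

In (a), fix a common strength for the peers. Then $V_2/V_0\to1$ if and only if $2^m\delta_1^2\to\infty$, so the ego's own instrument may be exponentially weak.

In (b), $V_1/V_0\to s/[E\{\delta_1(U)\}]^2$, which exceeds one whenever the strength varies between groups. Thus the upper bound in (3) does not extend to $\mathcal M_1$.

**Table 1.** Variance ratios from Proposition 2(a), with all $\delta_k=0.3$ and $\theta=0$.

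| $m$ | 1 | 2 | 3 | 5 | 10 | $\infty$ |
|---|---|---|---|---|---|---|
| $V_{\mathrm W}/V_0$ | 11.11 | 11.11 | 11.11 | 11.11 | 11.11 | 11.11 |
| $V_1/V_0$ | 11.11 | 8.58 | 6.90 | 4.92 | 3.02 | 1 |
| $V_2/V_0$ | 11.11 | 8.46 | 6.70 | 4.63 | 2.66 | 1 |

## 5 Extension to the average total effect

The total effect $E\{Y(\mathbf 1)-Y(\mathbf 0)\}$ compares opposite corners of the cube. Every flow between them passes through intermediate treatment levels, and contextual confounding can make those levels rarer than either corner.

Suppose there are no covariates and the law of $(U,Z_k,D_k)$ depends on neither $k$ nor $m$. Let $\mathcal S$ be the support of $\mathrm{pr}(D_k=1\mid U)$, and define

$$
I(s)=\min_{p\in\mathcal S}\Big\{s\log\frac sp+(1-s)\log\frac{1-s}{1-p}\Big\},\qquad I_*=\max\{I(0),I(1)\}.
$$

**Theorem 4.** *In this setting, let Assumptions 1, 2(b), 3 and 4 hold for all $m$, with $K$ and $\delta$ fixed. For the total effect and $j=1,2$,*

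$$
\lim_{m\to\infty}\frac1m\log\frac{V_j}{V_0}=\max_{0\le s\le1}I(s)-I_*.
$$

*If $I(s)<I_*$ for all $0<s<1$, then $V_2/V_0\to1$ exponentially fast.*

The last condition holds whenever $\mathcal S$ is an interval. Now suppose there are two contexts, with uptake rates $p<1/2$ and $1-p$. Then $I_*=-\log(1-p)$, and the only interior local maximum is $I(1/2)=-\frac12\log\{4p(1-p)\}$. Consequently,

$$
\frac{V_2}{V_0}\to1\quad\text{if }p>\frac15,\qquad\qquad
\frac{V_2}{V_0}=\Big(\frac{1-p}{4p}\Big)^{m/2+o(m)}\quad\text{if }p<\frac15.
$$

Below this threshold, the relative cost of confounding vanishes for every direct and spillover effect but grows exponentially for the total effect.

## 6 Conclusion

Under our conditions, the variance inflation of order $\delta^{-2}$ comes from using one Wald ratio at a time. The unavoidable inflation has order $1+1/(m\delta^2)$. Under the conditional effect-modifier assumption, it tends to one exactly when $m\delta^2$ diverges.

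Two limitations remain. First, the gain relies on each instrument changing only its own member's treatment. Second, the efficient estimator uses a number of moments that is exponential in $m$, and we have not determined how many groups it needs to approach its asymptotic variance.

# Supplementary Material

Unless $X$ is displayed, we condition on its value. We write $P(d)=\mathrm{pr}(D=d)$, $\|f\|^2=E(f^2)$ and $b(Z,D)=E(\varepsilon\mid Z,D)$. Assumption 3 gives

$$
|\varepsilon|\le3K,\qquad K^{-1}\le\sigma^2\le K^2,\qquad E(W_k^2)\le2K,\qquad P(d)\le P(e)\le KP(d)\quad(d\in e).
$$

## A. The proof of Lemma 1

By Assumption 1(a,b), $W_k$ has mean zero and is independent of $(U,Z_{-k},D_{-k})$. This proves the first assertion.

On $\{D\in e\}$, Assumption 1(c) shows that $E(\varepsilon\mid Z,D,U)$ is a function of $U$ plus $D_k\{\Gamma_e(U)-E\Gamma_e\}$. Therefore

$$
E\{W_k\mathbb I(D\in e)\varepsilon\mid Z_{-k},U\}
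=\delta_k(U)\,\mathrm{pr}(D\in e\mid Z_{-k},U)\{\Gamma_e(U)-E\Gamma_e\}.
$$

Averaging over $U$ gives the covariance in Assumption 2(b). Averaging also over $Z_{-k}$ gives that in Assumption 2(a). ∎

## B. The proof of Theorem 1

### B.1 The influence function

Every linear combination of $\rho_j$ has the form $h\varepsilon-g$, with $h\in\mathcal H_j$ and $g\in\mathcal H_2$, and

$$
\|h\varepsilon-g\|^2=E(h^2\sigma^2)+\|hb-g\|^2. \tag{S1}
$$

Thus $\Omega$ is positive definite. If $J\dot\beta=0$, the moments $Z_k-\pi_k$ give $\dot\pi=0$. The edge moments then give $\delta_e\nabla_e\dot\theta=0$, so $\dot\theta=0$. Hence $J$ has full column rank. For fixed $m$, Assumption 3 makes both statements uniform in $X$, so $u$ and $\kappa$ are bounded.

Along a smooth submodel with score $s$, differentiating $E(\rho_j\mid X)=0$ gives $J\dot\beta=-E(\rho_js\mid X)$. Since $\kappa^{\mathrm T}J=-\tilde c^{\mathrm T}$, we obtain $\dot\Delta=E(\varphi_js)$, where the expectation includes $X$. So $\varphi_j$ is an influence function, and it has the stated variance. To prove efficiency, it suffices to realize $\varphi_j$ as a score in the causal model.

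Put $\beta_t=\beta+tu$ and $\rho_{j,t}=\rho_j(O;\beta_t)$. For small $|t|$, define

$$
\alpha_t=-E(\rho_{j,t}\rho_j^{\mathrm T}\mid X)^{-1}E(\rho_{j,t}\mid X)=t\kappa+O(t^2).
$$

Let $P_t$ have density

$$
[1+t\{\omega(X)-\Delta\}]\,(1+\alpha_t^{\mathrm T}\rho_j)
$$

with respect to the true observed law. This is a probability law with score $\varphi_j$ at $t=0$, and $E_t(\rho_{j,t}\mid X)=0$ exactly.

### B.2 A causal model generating $P_t$

Fix $X$. All constructions below are measurable in $X$, and their $O(t)$ terms are uniform.

A response type is a tuple $\tau=(\tau_1,\dots,\tau_m)$ of maps from $\{0,1\}$ to itself, acting coordinatewise on $z$. Let $\mathcal N$ be the space of arrays $p(d,z)$ such that $\sum_{d_k}p(d,z)$ is free of $z_k$ for every $k$. It is the $m$th tensor power of the corresponding three-dimensional space for one member. That space is spanned by the four one-member types. Hence the arrays $\mathbb I\{\tau(z)=d\}$ span $\mathcal N$. This is the signed representation of no-signalling laws; see Abramsky and Brandenburger (2011).

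Let $F_d$ be the true law of $Y(d)$, and put

$$
\begin{gathered}
\lambda_\tau(U)=\prod_k\prod_{z=0}^1\mathrm{pr}\{D_k=\tau_k(z)\mid Z_k=z,U\},\qquad \lambda_\tau=E\lambda_\tau(U),\\
\nu_{\tau,d}(\cdot)=E[\lambda_\tau(U)\,\mathrm{pr}\{Y(d)\in\cdot\mid U\}].
\end{gathered}
$$

Then $\nu_{\tau,d}$ has mass $\lambda_\tau$, it dominates $K^{-2m}F_d$, and

$$
\sum_{\tau:\tau(z)=d}\nu_{\tau,d}=\mathrm{pr}(Y\in\cdot,D=d\mid Z=z)\le F_d.
$$

Under $P_t$, the moments $B_2$ say that each $Z_k$ is independent of $(Z_{-k},D_{-k})$. So the instruments are mutually independent, and $\mathrm{pr}_t(D=d\mid Z=z)$ belongs to $\mathcal N$. We can therefore write this array as $\sum_{\tau:\tau(z)=d}\lambda^t_\tau$, with $\lambda^t_\tau=\lambda_\tau+O(t)>0$ and $\sum_\tau\lambda_\tau^t=1$.

Set $\nu'_{\tau,d}=\nu_{\tau,d}+(\lambda_\tau^t-\lambda_\tau)F_d$. The discrepancy

$$
\zeta_{d,z}=\mathrm{pr}_t(Y\in\cdot,D=d\mid Z=z)-\sum_{\tau:\tau(z)=d}\nu'_{\tau,d}
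$$

has mass zero and has density $O(t)$ with respect to $F_d$. Exactly one type takes treatment $d$ at $z$ and at no other instrument value. Add $\zeta_{d,z}$ to $\nu'_{\tau,d}$ for that type. For small $t$, the resulting measures are nonnegative, have masses $\lambda^t_\tau$, and reproduce $P_t$.

Take the new confounder to be $\tau\sim\lambda^t$, and set $D=\tau(Z)$. Given $\tau$, draw the potential outcomes from the normalized measures. Take all these latent variables independent of $Z$. Assumption 1 then holds.

The constant type $\tau\equiv\mathbf 1-d$ never takes treatment $d$, so translating its law of $Y(d)$ leaves $P_t$ unchanged. Translations of size $O(t)$ make $E_t\{Y(d)-Y(\mathbf 0)\}=\theta_t(d)$ for every $d$. By Lemma 1, the new causal law belongs to $\mathcal M_j$.

### B.3 The model $\mathcal M_3$

Take $j=2$, and suppose the true law belongs to $\mathcal M_3$. Then $y_\tau=\int\{y-\theta(d)\}\,d\nu_{\tau,d}$ does not depend on $d$. The moments $B_2\varepsilon$ say that the array

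$$
E_t[\{Y-\theta_t(d)\}\mathbb I(D=d)\mid Z=z]
$$

belongs to $\mathcal N$. It therefore equals $\sum_{\tau:\tau(z)=d}y^t_\tau$ for some $y_\tau^t=y_\tau+O(t)$.

Since $F_d$ has bounded support and variance bounded away from zero, we can choose $\gamma_0,\gamma_1=O(t)$, depending on $(\tau,d)$, so that

$$
\nu'_{\tau,d}=\nu_{\tau,d}+(\gamma_0+\gamma_1y)F_d
$$

has mass $\lambda^t_\tau$ and satisfies $\int\{y-\theta_t(d)\}\,d\nu'_{\tau,d}=y_\tau^t$. With this choice, each $\zeta_{d,z}$ has zero mass and zero first moment. Adding the discrepancies as before gives

$$
E_t\{Y(d)\mid\tau\}=\theta_t(d)+y^t_\tau/\lambda^t_\tau
$$

without any translation. Thus $\varphi_2$ is also a score in $\mathcal M_3$. ∎

## C. The proof of Proposition 1

Condition on a training sample. The function $\rho_j$ is polynomial in $\beta$ and affine in $\theta$, so

$$
E\{\rho_j(O;\widehat\beta)\mid X\}=J(\widehat\beta-\beta)+O(|\widehat\pi-\pi|\,|\widehat\beta-\beta|).
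$$

Because $\kappa^{\mathrm T}J=-\tilde c^{\mathrm T}$, the bias is the average over $X$ of

$$
(\widehat\kappa-\kappa)^{\mathrm T}J(\widehat\beta-\beta)+O(|\widehat\pi-\pi|\,|\widehat\beta-\beta|).
$$

This is $o_p(n^{-1/2})$ by the Cauchy–Schwarz inequality. The estimated summand converges in $L_2$ to $\varphi_j+\Delta$. By Chebyshev's inequality, the centered average of their difference on the evaluation fold is $o_p(n^{-1/2})$. Summing over folds proves the result. ∎

## D. The proofs of Theorems 2 and 3

### D.1 Preliminaries

For a function $h(Z,D)$, define $(Ah)(d)=E\{h\,\mathbb I(D=d)\}$.

**Lemma S1.** *Suppose Assumption 3 holds.*

*(a) In $\mathcal M_j$, $V_j\ge\min\{E(h^2\sigma^2):h\in\mathcal H_j,\ Ah=c\}$.*

*(b) In $\mathcal M_1$, if $h=\sum_kW_kf_k(D_{-k})$ and $Ah=c$, then $V_1\le\|h\varepsilon-\sum_kW_kE(f_k\varepsilon)\|^2$.*

*(c) In $\mathcal M_2$, $V_2=\min\{\|h\varepsilon-g\|^2:h,g\in\mathcal H_2,\ Ah=c\}\le V_1$.*

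*Proof.* By generalized least squares, $V_j$ is the minimum of $\|\alpha^{\mathrm T}\rho_j\|^2$ subject to $J^{\mathrm T}\alpha=-\tilde c$. Write $\alpha^{\mathrm T}\rho_j=h\varepsilon-g$. The constraints indexed by $\theta$ are equivalent to $Ah=c$, because both sides sum to zero. Dropping the other constraints and using (S1) proves (a).

The function in (b) is $\sum_kW_k\{f_k\varepsilon-E(f_k\varepsilon)\}$. Each expression in braces has mean zero, so the constraints indexed by $\pi$ also hold.

For (c), vary $\pi_k$ while keeping the law of everything else given $Z$ fixed. This preserves $\mathcal M_2$ and $\theta$, and has score $W_k$. The corresponding column of $J$ is therefore $-E(\rho_2W_k)$. The constraints indexed by $\pi$ thus say that $h\varepsilon-g$ is orthogonal to every $W_k$. They hold automatically after minimizing over $g\in\mathcal H_2$. ∎

From now on in this section, Assumptions 3 and 4 hold.

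**Lemma S2.** *For every contrast $c$, there is $h=\sum_kW_kf_k(D_{-k})$ with*

$$
Ah=c,\qquad \sum_k\|f_k\|^2\le\delta^{-2}R(c),\qquad \|h\|^2\le C(m+\delta^{-2})R(c).
$$

*Proof.* Take the minimizing flow in (4), and put $f_k=\sum_{e:k(e)=k}\phi_e\mathbb I(D\in e)/\delta_e$. The image of $W_k\mathbb I(D\in e)/\delta_e$ under $A$ is the edge contrast, so $Ah=c$. Moreover,

$$
\delta P(e)\le\delta_e=E\{\delta_k(U)\,\mathrm{pr}(D\in e\mid U)\}\le K\delta P(e), \tag{S2}
$$

which gives the second assertion.

Given $(D,U)$, the instruments are independent, and

$$
|E(W_k\mid D,U)|=\delta_k(U)/\mathrm{pr}(D_k\mid U)\le K^2\delta.
$$

Thus $|E(W_kW_lf_kf_l)|\le K^4\delta^2\|f_k\|\|f_l\|$ for $k\neq l$. Also $\|W_kf_k\|^2\le2K\|f_k\|^2$. Summing gives $\|h\|^2\le(2K+K^4m\delta^2)\sum_k\|f_k\|^2$. ∎

### D.2 The proof of Theorem 3

For the function in Lemma S2, orthogonality of the $W_k$ gives $\|\sum_kW_kE(f_k\varepsilon)\|^2\le C\sum_k\|f_k\|^2$. Lemma S1(b,c) now proves the upper bound.

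For the lower bound, condition on $U$, so that the pairs $(Z_k,D_k)$ have a product law. Let $\Pi_k$ be the orthogonal projection onto the functions $W_kf(Z_{-k},D_{-k})$. These projections act on different tensor factors and commute. The projection onto $\mathcal H_2$ is therefore $\mathrm{Id}-\prod_k(\mathrm{Id}-\Pi_k)$, which is at most $\sum_k\Pi_k$ as a quadratic form. For a function $f(D)$,

$$
E\{(\Pi_kf)^2\mid U\}=\pi_k(1-\pi_k)\delta_k(U)^2\sum_{e:k(e)=k}\mathrm{pr}(D\in e\mid U)(\nabla_ef)^2.
$$

Let $h\in\mathcal H_2$ satisfy $Ah=c$. Applying the Cauchy–Schwarz inequality given $U$, and then over $U$, yields

$$
\Big\{\sum_dc(d)f(d)\Big\}^2=[E\{hf(D)\}]^2\le K^2\delta^2\|h\|^2\sum_eP(e)(\nabla_ef)^2.
$$

Hence $\|h\|^2\ge R(c)/(K\delta)^2$, and Lemma S1(a) applies. ∎

### D.3 The lower bounds in Theorem 2

Define

$$
a_d(z)=\frac{\sigma^{-2}(z,d)}{E\{\mathbb I(D=d)\sigma^{-2}\}},\qquad h_0=\sum_dc(d)\mathbb I(D=d)a_d(Z).
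$$

Then $a_d\asymp1/P(d)$, $Ah_0=c$, and $E(h_0^2\sigma^2)=V_0\asymp\sum_dc(d)^2/P(d)$.

Let $h\in\mathcal H_2$ satisfy $Ah=c$. Since $h_0\sigma^2$ depends only on $D$ and $A(h-h_0)=0$,

$$
E(h^2\sigma^2)=V_0+E\{(h-h_0)^2\sigma^2\}. \tag{S3}
$$

Write $p(z)=\mathrm{pr}(Z=z)$ and $p(z\mid d)=\mathrm{pr}(Z=z\mid D=d)$. Every $h\in\mathcal H_2$ satisfies $\sum_zp(z)h(z,d)=0$ for each fixed $d$, because each generator does. Consequently, the function

$$
\psi_d=\mathbb I(D=d)\{p(Z)/p(Z\mid d)-1\}
$$

satisfies

$$
|E\{(h_0-h)\psi_d\}|=|c(d)|P(d)\sum_zp(z)a_d(z)\ge|c(d)|/C.
$$

The law $p(\cdot\mid d)$ is a mixture over $U$ of product laws. Put $p_{kz}=\mathrm{pr}(D_k=d_k\mid Z_k=z,U)$. Convexity of $x\mapsto1/x$ gives

$$
\sum_z\frac{p(z)^2}{p(z\mid d)}
\le E\Big[\prod_k\Big\{1+\frac{\pi_k(1-\pi_k)\delta_k(U)^2}{p_{k0}p_{k1}}\Big\}\,\Big|\,D=d\Big]\le e^{K^4m\delta^2}.
$$

Thus $\|\psi_d\|^2\le P(d)(e^{K^4m\delta^2}-1)$. Apply the Cauchy–Schwarz inequality on each event $\{D=d\}$ and sum over $d$. With (S3) and Lemma S1(a), this gives

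$$
V_j-V_0\ge\frac{V_0}{C(e^{K^4m\delta^2}-1)}\qquad\text{in }\mathcal M_j,\quad j=1,2.
$$

This proves the lower bound in (3). Considering $m\delta^2\le1$ and $m\delta^2>1$ separately gives the lower bound for $V_1$ in (2).

### D.4 Approximating a treatment indicator by instruments

Put $q=1/K$ and $t_0=\delta^2/(2K^2)$. A *flip law at $d$* is the distribution obtained by changing the coordinates of $d$ independently, with specified probabilities. Let $Q_d$ be the flip law at $d$ with all probabilities equal to $q$.

**Lemma S3.** *For every $d$ and every function $a(z)$, there is a function $L_da$ of $(Z,D)$ such that*

$$
\begin{gathered}
\mathbb I(D=d)a(Z)-L_da\in\mathcal H_2,\\
\|L_da\|^2\le\|a\|_\infty^2P(d)e^{-mt_0},\qquad |AL_da|\le\|a\|_\infty P(d)\,\bar r_d,
\end{gathered}
$$

*where $\bar r_d$ is a mixture of flip laws at $d$ with all probabilities in $[t_0,q/2]$.*

*Proof.* Replacing $(Z_k,D_k)$ by $(1-Z_k,1-D_k)$ preserves $\delta_k(U)$ and $\mathcal H_2$, so we may take $d=\mathbf 0$. With $\gamma=\delta/(2K^2)$, define

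$$
\begin{gathered}
\ell_{k0}=\mathbb I(D_k=0,Z_k=0)+\gamma W_k,\qquad \ell_{k1}=\mathbb I(D_k=0,Z_k=1),\\
L_{\mathbf 0}a=\sum_za(z)\prod_k\ell_{kz_k}.
\end{gathered}
$$

On expanding the products, the terms without a factor $\gamma W_k$ sum to $\mathbb I(D=\mathbf 0)a(Z)$. Every other term belongs to $\mathcal H_2$. This proves the first assertion.

Let $\ell_k=\ell_{k0}+\ell_{k1}=\mathbb I(D_k=0)+\gamma W_k$ and $p_k=\mathrm{pr}(D_k=0\mid U)$. All the numbers $E(\ell_{kz}\ell_{kz'}\mid U)$ are nonnegative, since

$$
E(\ell_{k0}\ell_{k1}\mid U)=\gamma\,\mathrm{pr}(D_k=0\mid Z_k=1,U).
$$

Conditional independence therefore gives $E\{(L_{\mathbf 0}a)^2\mid U\}\le\|a\|_\infty^2\prod_kE(\ell_k^2\mid U)$. Moreover,

$$
E(\ell_k^2\mid U)=p_k-2\gamma\delta_k(U)+\gamma^2E(W_k^2)\le p_k-t_0\le p_k(1-t_0).
$$

Averaging over $U$ proves the second assertion.

The numbers $E\{\ell_{kz}\mathbb I(D_k=v)\mid U\}$ are also nonnegative. The only one containing a negative term is

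$$
\mathrm{pr}(D_k=0,Z_k=0\mid U)-\gamma\delta_k(U)\ge K^{-2}-\gamma>0.
$$

Their sums over $z$ are $p_k(1-t_k)$ for $v=0$ and $p_kt_k$ for $v=1$, where $t_k=\gamma\delta_k(U)/p_k\in[t_0,q/2]$. Hence

$$
|(AL_{\mathbf 0}a)(v)|\le\|a\|_\infty E\Big\{\prod_kp_k\,t_k^{v_k}(1-t_k)^{1-v_k}\Big\}.
$$

This is the third assertion, with the law of $U$ given $D=\mathbf 0$ as the mixing distribution. ∎

The next lemma controls the cost of removing the bias left by this approximation.

**Lemma S4.** *Let $0\le t\le q/2$. Suppose that $\sum_vr(v)=1$ and $|r|\le M\bar r$, where $\bar r$ is a mixture of flip laws at $d$, each having all but at most one of its probabilities in $[t,q/2]$. Then*

$$
R(r-Q_d)\le\frac{CM^2e^{-mt}}{mP(d)}.
$$

*Proof.* Take $d=\mathbf 0$ and write $Q=Q_{\mathbf 0}$. Given $U$, the odds of $D_k=1$ are at least $q/(1-q)$. Thus $P(v)\ge P(\mathbf 0)(1-q)^{-m}Q(v)$ for every $v$.

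We use the orthonormal basis of $L_2(Q)$ given by

$$
\chi_S(v)=\prod_{k\in S}\chi(v_k),\qquad \chi(x)=(x-q)/\{q(1-q)\}^{1/2};
$$

see O'Donnell (2014, Chapter 8). For $f=\sum_Sf_S\chi_S$,

$$
\sum_eQ(e)(\nabla_ef)^2=\frac{\sum_S|S|f_S^2}{q(1-q)}\ge\sum_S|S|f_S^2.
$$

Put $\hat r(S)=\sum_vr(v)\chi_S(v)$ and $N_s(r)^2=\sum_Ss^{|S|}\hat r(S)^2$. By (4) and the inequality $1/|S|\le2/(|S|+1)$,

$$
R(r-Q)\le\frac{(1-q)^m}{P(\mathbf 0)}\sum_{S\ne\emptyset}\frac{\hat r(S)^2}{|S|}
\le\frac{2(1-q)^m}{P(\mathbf 0)}\int_0^1N_s(r)^2\,ds.
$$

The quadratic form $N_s^2$ has kernel $\prod_k\{1+s\chi(v_k)\chi(v'_k)\}$. This kernel is nonnegative because $\chi(0)\chi(1)=-1$. Hence $N_s(r)\le MN_s(\bar r)$. By convexity, it suffices to bound $N_s$ for a single flip law, for which

$$
(1-q)^mN_s^2=\prod_k\{1-q+s(q-t_k)^2/q\}.
$$

Every factor is at most $K$, and at least $m-1$ factors are at most $1-q+s(q-t)^2/q$. Finally,

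$$
\int_0^1\{1-q+s(q-t)^2/q\}^{m-1}ds
\le\frac{q\,(1-2t+t^2/q)^m}{m(q-t)^2}\le\frac{4K}{m}e^{-mt}.\qquad∎
$$

### D.5 The upper bounds in Theorem 2

Let $c$ be the contrast between adjacent configurations $d'$ and $d$. The point masses at $d$ and $d'$ both satisfy Lemma S4 at $d$, with $t=0$. By the triangle inequality, $R(c)\le C/\{mP(d)\}\le CV_0/m$. Theorem 3 now proves the upper bound for $V_1$ in (2). It also proves the upper bound in (3) when $m\delta^2\le1$.

Next work in $\mathcal M_2$, and for the moment let $d$ and $d'$ be any two distinct configurations. For $v\in\{d,d'\}$, set $r_v=AL_va_v$. Elements of $\mathcal H_2$ have mean zero, so $r_v$ has total mass $E\{\mathbb I(D=v)a_v(Z)\}=1$. Lemma S3 gives $|r_v|\le C\bar r_v$.

Let $h_1$ be the function supplied by Lemma S2 for the contrast $r_{d'}-r_d$. With $b_v(z)=b(z,v)$, define

$$
h=h_0-\sum_vc(v)L_va_v+h_1,\qquad g=h_0b-\sum_vc(v)L_v(a_vb_v).
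$$

Then $h,g\in\mathcal H_2$, $Ah=c$, and

$$
h\varepsilon-g=h_0(\varepsilon-b)+(h-h_0)\varepsilon+\sum_vc(v)L_v(a_vb_v).
$$

The first term has squared norm $V_0$. Lemmas S1(c), S2 and S3 therefore imply

$$
V_2^{1/2}\le V_0^{1/2}+C\big\{V_0e^{-mt_0}+(m+\delta^{-2})R(r_{d'}-r_d)\big\}^{1/2}. \tag{S4}
$$

If $d$ and $d'$ are adjacent, both $r_d$ and $r_{d'}$ satisfy Lemma S4 at $d$ with $t=t_0$. Thus $R(r_{d'}-r_d)\le CV_0e^{-mt_0}/m$. For $m\delta^2\ge1$, inequality (S4) gives

$$
V_2/V_0-1\le Ce^{-m\delta^2/(4K^2)},
$$

which completes the proof of (3).

It remains to bound $V_{\mathrm W}$. Conditioning on $(Z,D)$ gives $V_{\mathrm W}\ge4P(e)/(K\delta_e^2)$. The bounds $|W_k|\le K$ and $\mathrm{var}(N)\le9K^2P(e)$ give $V_{\mathrm W}\le CP(e)/\delta_e^2$. By (S2), $V_{\mathrm W}\asymp1/\{\delta^2P(e)\}\asymp V_0/\delta^2$. ∎

## E. The proof of Proposition 2

Here $b=0$ and $\sigma^2=1$, so Lemma S1 gives $V_j=\min\{\|h\|^2:h\in\mathcal H_j,\ Ah=c\}$.

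Let $\tilde D_k=2D_k-1$ and $\xi_k=(2Z_k-1)\tilde D_k$, and let a set subscript denote a product. The vector $D$ is uniform and independent of $\xi$. Given $U$, the $\xi_k$ are independent with means $\delta_k(U)$.

Expand $h=\sum_T\tilde D_Tf_T(\xi)$. Then $\|h\|^2=\sum_T\|f_T\|^2$, and the constraint $Ah=c$ becomes

$$
Ef_T=\hat c(T)=\sum_dc(d)\prod_{k\in T}(2d_k-1).
$$

For a direct effect, $\hat c(T)^2=4\,\mathbb I(1\in T)$, and $V_0=\sum_T\hat c(T)^2$.

Since $W_k=2\tilde D_k\xi_k$, membership in $\mathcal H_1$ means that each $f_T$ lies in $\mathrm{span}\{\xi_k:k\in T\}$. Membership in $\mathcal H_2$ means that it lies in $\mathrm{span}\{\xi_S:S\cap T\neq\emptyset\}$. The averaging formula follows, with $\Lambda_j(T)$ the minimum of $\|f\|^2$ over the relevant span subject to $Ef=1$.

In case (a), a linear function $f=\sum_{k\in T}\alpha_k\xi_k$ with mean one has $\|f\|^2=1+\sum_k\alpha_k^2(1-\delta_k^2)$. Minimizing subject to $\sum_k\alpha_k\delta_k=1$ gives $\Lambda_1$.

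The value $\Lambda_2$ is the reciprocal of the squared norm of the projection of $1$ onto the second span. By independence, that projection is $1-\prod_{k\in T}(1-\delta_k\xi_k)$. Its squared norm is $1-\prod_{k\in T}(1-\delta_k^2)$.

In case (b), symmetry and convexity show that the minimizer is $\sum_{k\in T}\xi_k/[|T|E\{\delta_1(U)\}]$. Since $E(\xi_k\xi_l)=s$ for $k\ne l$, its second moment is as stated. ∎

## F. The proof of Theorem 4

Let $|v|=\sum_kv_k$ and $w_i=\mathrm{pr}(D_2+\dots+D_m=i)$. The edges between levels $i$ and $i+1$ have total conductance $mw_i$. For a contrast invariant under permutations, the unique minimizing flow is also invariant, and hence constant on those edges. Therefore

$$
R(c)=\sum_{i=0}^{m-1}\frac{G_i^2}{mw_i},\qquad G_i=\sum_{|v|>i}c(v). \tag{S5}
$$

Let $\mathrm{KL}(s,p)$ denote the expression minimized in the definition of $I$. A binomial variable with $l$ trials and success probability $p$ equals $i$ with probability between $(l+1)^{-1}e^{-l\,\mathrm{KL}(i/l,p)}$ and $e^{-l\,\mathrm{KL}(i/l,p)}$.

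The function $\mathrm{KL}$ is uniformly continuous on $[0,1]\times[q,1-q]$. By compactness, neighborhoods of any fixed radius around points of $\mathcal S$ have probabilities bounded away from zero. It follows that, uniformly in $i$,

$$
w_i=e^{-mI(i/m)+o(m)},\qquad V_0=e^{mI_*+o(m)}. \tag{S6}
$$

For the total effect, every $G_i$ equals one. Thus $R(c)=\exp\{m\max_sI(s)+o(m)\}$, and Theorem 3 proves the first assertion.

Now suppose $I(s)<I_*$ on $(0,1)$. By (S4), it suffices to show that $R(r_{\mathbf 1}-r_{\mathbf 0})/V_0$ is exponentially small. Lemma S4 gives this property for $r_{\mathbf 0}-Q_{\mathbf 0}$ and for $r_{\mathbf 1}-Q_{\mathbf 1}$. By the triangle inequality, only $Q_{\mathbf 1}-Q_{\mathbf 0}$ remains. For that contrast, (S5) applies with

$$
0\le G_i\le\min\{Q_{\mathbf 0}(|v|\le i),\ Q_{\mathbf 1}(|v|>i)\}.
$$

If $i/m\le q/2$ or $i/m\ge1-q/2$, Hoeffding's inequality gives $G_i\le e^{-mq^2/2}$, while (S6) gives $1/w_i\le V_0e^{o(m)}$.

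For the remaining $i$, continuity gives $I(i/m)\le I_*-\eta$ for some fixed $\eta>0$. Then $G_i\le1$ and $1/w_i\le V_0e^{-m\eta+o(m)}$.

Every term in (S5) is therefore exponentially small relative to $V_0$, uniformly in $i$. This proves the second assertion. ∎
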